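# Stability and frequency analysis of high-order finite-time-convergent differentiator: Hurwitz gains suffice only up to three states

Claude

*Autonomous unpublished manuscript*

**Abstract:** The two-state differentiator of Wang and Lin is finite-time stable for all positive gains, which are exactly the Hurwitz gains. In this paper, we determine how far this property extends. We consider the $n$-state differentiator with exponents $1-i\varepsilon$, $0<\varepsilon\le1/n$, and a noise-free polynomial input of degree less than $n$. With three states, $k_3\le k_1k_2$ gives finite-time stability for every such $\varepsilon$, including Levant's differentiator. For $\varepsilon<1/3$, the error can diverge when $k_3\ge(1+2\varepsilon^2/(1-3\varepsilon))k_1k_2$. Both constants are best possible. With four or more states, Hurwitz gains giving unbounded errors are constructed for every admissible $\varepsilon$. Stability of the describing-function linearization is also sufficient for three states, and is not sufficient for four or more states when $\varepsilon$ is small.

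## 1. Introduction

Selecting the gains is a basic problem in the design of nonlinear differentiators. Write $\lceil x\rfloor^\alpha=|x|^\alpha\operatorname{sgn}x$. The homogeneous differentiator of a signal $v(t)$ is

$$\dot x_i=x_{i+1}-k_i\lceil x_1-v(t)\rfloor^{\alpha_i},\qquad \alpha_i=1-i\varepsilon,\qquad i=1,\dots,n, \tag{1}$$

where $x_{n+1}=0$ and $0<\varepsilon\le1/n$. The endpoint $\varepsilon=1/n$ is Levant's differentiator [2].

In [1], Wang and Lin studied $n=2$, $\varepsilon<1/2$. With a Lyapunov function of the type used in [3] for $\varepsilon=1/2$, they proved that the unperturbed error system is finite-time stable for all positive gains. Their describing-function analysis gives a positive damping coefficient that is independent of the error amplitude. Thus, for two states, linear design rules give the correct answer at every exponent.

In [4], following the continuity argument of [5], Hurwitz gains were shown to suffice for every $n$, provided that $\varepsilon$ is below a threshold depending on the gains. This does not decide stability at a prescribed exponent.

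In [6, 7, 8], stabilizing gains were designed recursively or by sum-of-squares methods. For Levant's differentiator, closed-form sufficient conditions are given in [9]. For three states they require $k_1k_2/k_3$ to be large. In [10], the standard tunings with three and four states were certified with computer assistance. The results in [7, 9, 10] also handle a prescribed bound on $v^{(n)}$, but they do not cover all Hurwitz gains.

In this paper, we prove for the unperturbed error system that the Hurwitz condition remains sufficient for three states and fails for four or more, at every admissible $\varepsilon$. For three states, we find exactly which values of $k_3/(k_1k_2)$ force stability and which force instability. The reduction to a flow on a sphere is classical [11]. The main new step is an asymmetry property: in a non-decaying self-similar oscillation, the tracking error falls through each level faster than it rose through it.

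The frequency analysis of [1] gives a second stability test. We prove that it is sufficient, but conservative, for three states. For four or more states and small $\varepsilon$, it accepts some unstable differentiators.

Section 2 collects preliminaries, and section 3 states the problem. Three states are treated in section 4, and four or more in section 5. Section 6 contains the frequency analysis, and section 7 concludes.

## 2. Preliminaries

Let $v^{(n)}=0$ and $e_i=x_i-v^{(i-1)}$. The error system is

$$\dot e_i=e_{i+1}-k_i\lceil e_1\rfloor^{\alpha_i},\qquad i=1,\dots,n,\qquad e_{n+1}=0. \tag{2}$$

If $\alpha_n=0$, solutions are understood in the sense of Filippov. The gains are positive in the theorems. Zero gains are allowed in the lemmas unless stated otherwise. The right-hand side has at most linear growth, so solutions exist for all times.

**Definition 1:** System (2) is called *stable* if the origin is Lyapunov stable and every solution is zero from some finite time on.

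**Definition 2:** With $\alpha_0=1$, the dilation and the homogeneous norm are

$$\delta_\lambda e=(\lambda^{\alpha_{i-1}}e_i)_{i=1}^n,\qquad \|e\|=\max_i|e_i|^{1/\alpha_{i-1}}.$$

If $e(t)$ is a solution, so are $-e(t)$ and $\delta_\lambda e(\lambda^{-\varepsilon}t)$ for $\lambda>0$.

**Lemma 1** [12, §§7–8]**:** A sequence of solutions of (2) with convergent gains and initial states has a subsequence converging, uniformly on compact intervals, to a solution for the limiting gains.

The next lemma is the usual contraction argument for homogeneous systems (see [14]).

**Lemma 2:** System (2) is not stable if and only if it has a solution with $\|e(0)\|=1$ and $\|e(t)\|\ge1/2$ for all $t\ge0$. The gains for which (2) is not stable form a closed set.

**Proof:** Such a solution excludes stability. Suppose there is none. By Lemma 1 and dilation, there are $T,C$ such that every solution starting at norm $r$ reaches norm $r/2$ within time $Tr^\varepsilon$, with norm at most $Cr$ meanwhile. By iteration, it reaches zero in finite time with the same bound.

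It cannot leave zero. Indeed, if $e(t_0)=0$ and $e\ne0$ on $(t_0,t_1]$, then $\|e(t_1)\|\le C\|e(t)\|\to0$ as $t\downarrow t_0$. Closedness follows from the criterion and Lemma 1. ∎

**Lemma 3** (Poincaré–Bendixson; see [13])**:** A recurrent point of a continuous flow on the two-dimensional sphere is stationary or periodic.

## 3. Problem statement of high-order differentiator

### 3.1 Hurwitz test

Replacing every power in (2) by $e_1$ gives the characteristic polynomial

$$\chi(s)=s^n+k_1s^{n-1}+\dots+k_n.$$

The gains pass the *Hurwitz test* if all its roots have negative real parts.

### 3.2 Frequency test

As in [1], the describing function of $\lceil\cdot\rfloor^\alpha$ at amplitude $A$ is $\Omega(\alpha)A^{\alpha-1}$, where

$$\Omega(\alpha)=\frac2\pi\int_0^\pi(\sin t)^{1+\alpha}\,dt.$$

The eigenvalues of the resulting linearization of (2) are $A^{-\varepsilon}$ times the roots of

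$$\chi_\Omega(s)=s^n+\sum_{i=1}^nk_i\Omega(\alpha_i)s^{n-i}.$$

Its stability is therefore independent of $A$. The gains pass the *frequency test* if $\chi_\Omega$ is Hurwitz.

For $n=2$, both tests accept exactly the positive gains, and both imply stability [1, 3]. The problem is to find the values of $n$ for which these implications remain true.

## 4. Stability analysis of three-state differentiator

Let $(x,y,z)=(e_1,e_2,e_3)$ and $(a,b,c)=(\alpha_1,\alpha_2,\alpha_3)$. Then $2/3\le a<1$, $b=2a-1$, $c=3a-2$, and

$$\dot x=y-k_1\lceil x\rfloor^a,\qquad \dot y=z-k_2\lceil x\rfloor^b,\qquad \dot z=-k_3\lceil x\rfloor^c. \tag{3}$$

### 4.1 Arches of the tracking error

**Lemma 4:** Away from the origin, solutions of (3) are unique in both time directions, and the zeros of $x$ are isolated. A zero is a sign change if and only if $y\ne0$ there.

**Proof:** Only initial states with $x(0)=0$ need attention. If $y(0)\ne0$, then $x\sim y(0)t$.

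Otherwise $y\sim z(0)t$ with $z(0)\ne0$. The maximum $M$ of $|x|$ on $[-h,h]$ satisfies $M\le Ch^2+k_1hM^a$. Since $1/\varepsilon\ge3$, this gives $M=O(h^2)$. Since $2a>1$, we get $\dot x\sim z(0)t$ and $x\sim z(0)t^2/2$.

Let $j\in\{1,2\}$ be the order of the zero. For two solutions with the same initial state, put

$$M_h=\sup_{0<|t|\le h}|x-\tilde x|/|t|^j<\infty.$$

Their terms $\lceil x\rfloor^{\alpha_i}$ differ by at most $CM_h|t|^{j\alpha_i}$. Integrating (3) gives $M_h\le CM_h\sum_{i=1}^3h^{i(1-j\varepsilon)}$. Therefore $M_h=0$ for small $h$. ∎

By Lemmas 1 and 4, solutions depend continuously on the gains and initial states while they avoid the origin.

**Definition 3:** An *arch* is a solution on $[0,T]$ with $x>0$ on $(0,T)$, $x(0)=x(T)=0$, and nonzero end states. It is *transversal* if $y(0)>0>y(T)$. A transversal arch is *self-similar with multiplier* $\mu>0$ if

$$y(T)=-\mu^ay(0),\qquad z(T)=-\mu^bz(0).$$

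Along an arch, put $u=\dot x$, $U=u/x^a$ and $Z=z/x^b$. A prime denotes $d/d\tau$, where $d\tau=x^{a-1}dt$. From (3),

$$U'=Z-\Pi(U),\qquad Z'=-k_3-bUZ,\qquad (\log x)'=U, \tag{4}$$

where $\Pi(U)=aU^2+ak_1U+k_2$. Define the dilation invariants

$$\kappa_-=z(0)/y(0)^{b/a},\qquad \kappa_+=z(T)/|y(T)|^{b/a}.$$

At an end where $y=0$, we have $z>0$, and the value is $+\infty$.

**Lemma 5:**

(i) On every arch, $U$ decreases from $+\infty$ to $-\infty$, with $U'<0$. In particular, $x$ rises to a single maximum and then falls.

(ii) For fixed gains, $\kappa_+$ is a strictly increasing function of $\kappa_-$ on the set of arches.

(iii) Let $k_3>0$ and $H=z(0)-z(T)$. On transversal arches, both $H/y(0)^{b/a}$ and $H/|y(T)|^{b/a}$ increase strictly with $\kappa_-$.

**Proof:** (i) The expansions in Lemma 4 give the limits of $U$. They also show that, at the start, $U'/U^2$ tends to $-a$ or $1/2-a$. Both values are negative.

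Suppose $U'$ has a first zero $\tau_0$, and let $U_0=U(\tau_0)$. The preceding orbit is a graph $Z=\zeta(U)$, $U\ge U_0$, with $\zeta\le\Pi$ and $\zeta(U_0)=\Pi(U_0)$. The point reached is not an equilibrium of the planar system for $(U,Z)$, so $U''(\tau_0)=Z'(\tau_0)>0$. Just after $\tau_0$, we have $U>U_0$ and $Z>\Pi(U)\ge\zeta(U)$.

At the first return of $U$ to $U_0$, we have $U'\le0$, that is, $Z\le\zeta(U_0)$. The planar orbit therefore meets itself and is periodic. This contradicts $U\to-\infty$.

(ii) By (i), each arch gives a graph $Z(U)$ on $\mathbb R$. Two such graphs coincide or are strictly ordered. Their order passes weakly to

$$\kappa_\mp=\lim_{U\to\pm\infty}Z(U)/|U|^{b/a}.$$

If either limit is the same for two arches, the corresponding end states are dilates of each other. By Lemma 4, so are the arches.

(iii) Dilate both arches to height one. From (4),

$$\log x=-\int_0^U\frac{W\,dW}{\Pi(W)-Z(W)}.$$

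The arch with the higher graph has smaller $x$ at each $U\ne0$. It therefore has smaller speed $|u|$ at each level $0<x<1$, on both the rise and the fall. Its end speeds are no larger, and its value of $H=k_3\int x^c\,dt$ is strictly larger. ∎

Write $\phi(\kappa_-)=-\kappa_+$. This map is strictly decreasing, and its fixed points correspond to self-similar arches.

**Lemma 6:** Suppose the gains $k^0$ admit a self-similar arch. Then nearby gains $k$ admit self-similar arches converging to it as $k\to k^0$.

**Proof:** Start at $(0,1,\kappa)$. By transversality, $\phi$ is defined and jointly continuous in $(k,\kappa)$ near the given arch. At $k^0$, the function $\phi(\kappa)-\kappa$ changes sign strictly at the fixed point. The intermediate value theorem gives the claim. ∎

### 4.2 Reduction to one arch

**Lemma 7:** Let $k_3>0$. System (3) is not stable if and only if it has a self-similar arch with $\mu\ge1$. An arch with $\mu>1$ gives an unbounded solution.

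**Proof:** Such an arch is continued by successive images under $-\delta_\mu$. The resulting solution is periodic if $\mu=1$ and unbounded if $\mu>1$. Conversely, suppose (3) is not stable.

*Step 1: a self-similar solution.* Project nonzero solutions along dilations onto the sphere $\|e\|=1$, and use the time $\int\|e\|^{-\varepsilon}dt$. Solutions starting on this sphere stay in $1/2\le\|e\|\le2$ for a uniform time in both directions. By Lemma 4, we obtain a complete continuous flow.

Let $g$ be the increment of $\log\|e\|$ over one unit of the new time. It is a continuous function on the sphere. Along the solution in Lemma 2, its sums under the time-one map are bounded below. Limits of empirical measures and ergodic decomposition give an ergodic invariant probability measure for which $g$ has nonnegative mean.

By the recurrence and ergodic theorems, some recurrent point has nonnegative average of $g$. Lemma 3 now gives a nonvanishing solution with

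$$e(T)=\delta_\lambda e(0),\qquad T>0,\quad \lambda\ge1. \tag{5}$$

*Step 2: its arches are transversal.* Suppose $x\ge0$ on $[0,T]$. Then $z$ decreases strictly, and (5) forces $z(0)<0$. Hence $y$ decreases strictly, and (5) forces $y(0)<0$. The same argument gives $x(0)<0$, a contradiction. The case $x\le0$ is symmetric. Therefore $x$ changes sign infinitely often.

Suppose another zero lies between two successive sign changes. After changing the sign of $e$ if necessary, the first arch between them has $\kappa_-<\infty=\kappa_+$. The last has $\kappa_+<\infty=\kappa_-$. This contradicts Lemma 5(ii).

*Step 3: each arch is self-similar.* Write the states at successive zeros as $(-1)^j(0,y_j,z_j)$, with $y_j>0$. Put $w_j=y_j^{b/a}$ and $\kappa_j=z_j/w_j$. The sequence $\kappa_{j+1}=\phi(\kappa_j)$ is periodic by (5). Since $\phi$ decreases, its period is one or two. Thus

$$(w_{j+2},z_{j+2})=\nu(w_j,z_j),\qquad \nu\ge1.$$

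If the period is two, relabel so that $\kappa_1>\kappa_0$. With $H_j=z_j+z_{j+1}$, Lemma 5(iii) gives $H_1w_0>H_0w_1$ and $H_1w_1>H_0w_2$. Direct expansion then gives

$$0\le(\nu-1)(z_1w_0-z_0w_1)=(H_0w_2-H_1w_1)+(H_0w_1-H_1w_0)<0.$$

Therefore the period is one, and the multiplier satisfies $\mu^{2b}=\nu\ge1$. ∎

### 4.3 Asymmetry of a non-decaying arch

Let $X$ be the height of an arch. At a level $x\in[0,X]$, let $p(x)$ and $q(x)$ be the speeds $|u|$ on the rise and the fall. Subscripts $r$ and $f$ denote values on these two branches. Put $\Delta=(q^2-p^2)/2$.

**Lemma 8:** Let the gains be positive. On a self-similar arch with $\mu\ge1$,

$$\Delta(x)>0,\qquad z_r(x)+z_f(x)<0\qquad(0<x<X).$$

**Proof:** Put $\beta=ak_1$ and $N=Z-\beta U$. From (3) and (4),

$$\ddot x=x^b(N-k_2),\qquad N'=-\psi_N(U),$$

where

$$\psi_C(U)=k_3-\beta k_2+C(\beta+bU)-\varepsilon\beta U^2.$$

This polynomial is strictly concave in $U$, and $\psi_C(0)$ increases strictly with $C$. With $D=N_f-N_r$, we have

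$$\frac{d\Delta}{dx}=x^bD=z_f-z_r+\beta x^{a-1}(p+q), \tag{6}$$

$$\frac{d}{dx}(z_r+z_f)=k_3x^c\left(\frac1q-\frac1p\right). \tag{7}$$

At a zero of $D$, write $N_r=N_f=C$, $U_r=P$ and $U_f=-Q$. Then

$$x\frac{dD}{dx}=\frac{\psi_C(-Q)}Q+\frac{\psi_C(P)}P=\frac{P+Q}{PQ}\bigl(\psi_C(0)-\varepsilon\beta PQ\bigr). \tag{8}$$

Since $-\mu^bz(0)=z(T)<z(0)$, we have $z(0)>0$. Hence $z_r+z_f\le0$ at level zero. Also $\Delta(0)\ge0$ and $\Delta(X)=0$. By (6), $\Delta>0$ at small positive levels. By (7), it suffices to exclude a first zero $h_1\in(0,X)$ of $\Delta$.

At such a zero, $D\le0$ and $U_r=-U_f$. Equation (7) gives $N_r+N_f=Z_r+Z_f<0$ there. Therefore

$$N_f(h_1)<0. \tag{9}$$

Choose $h_2\in[h_1,X)$ where $\Delta$ attains its minimum on $[0,X]$. At $h_2$, we have $D=0$, $dD/dx\ge0$ and $q\le p$. From now on, $C,P,Q$ denote the values at $h_2$. By (8),

$$\psi_C(0)\ge\varepsilon\beta PQ\ge\varepsilon\beta Q^2>0. \tag{10}$$

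We claim that $\psi_C(W)\ge0$ for some $W\le-Q$. If $C\le0$, then (10) shows that $W=-Q$ works. If $C>0$, then by (9), $N$ passes from $C$ to a negative value during the fall from $h_2$ to $h_1$. At the last instant of this passage when $N=C$, we have $N'\le0$ and $U\le-Q$. This proves the claim.

By concavity, $\psi_C>0$ on $(-Q,0]$. On the fall from the top to $h_2$,

$$(N-C)'+(\beta+bU)(N-C)=-\psi_C(U)<0.$$

Since $N-C$ vanishes at the end of this interval, an integrating factor gives

$$N_f>C\quad\text{on }(h_2,X]. \tag{11}$$

At any zero of $D$ in $(h_2,X)$, the common value of $N$ exceeds $C$. Also $U_r<P$ and $|U_f|<Q$, by Lemma 5(i). Equations (8) and (10) therefore give $dD/dx>0$ at every such zero.

At the top, (10) and (11) give $N'=-\psi_N(0)<0$. Thus $D<0$ just below $X$. Since every zero in $(h_2,X)$ would be an upward crossing, $D<0$ on that whole interval. Then (6) gives $\Delta(X)<\Delta(h_2)\le0$, a contradiction. ∎

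### 4.4 Sharp gain conditions

**Theorem 1:** Let $n=3$, $0<\varepsilon\le1/3$ and $k_1,k_2,k_3>0$. Put

$$\rho=\frac{k_3}{k_1k_2},\qquad \rho^*=\frac{ab}c=1+\frac{2\varepsilon^2}{1-3\varepsilon},$$

with $\rho^*=\infty$ when $\varepsilon=1/3$.

(i) If $\rho\le1$, system (3) is stable.

(ii) If $\rho\ge\rho^*$, it has an unbounded solution.

(iii) Fix $\varepsilon$ and $\rho\in(1,\rho^*)$. The system has an unbounded solution when $k_1^2/k_2$ is sufficiently small, and is stable when $k_1^2/k_2$ is sufficiently large.

**Proof:** (i) On an arch, let

$$F=\frac{y^2}2+\frac{k_2x^{2a}}{2a}-xz.$$

Then $\dot F=k_1x^az+(k_3-k_1k_2)x^{a+b}$. On a self-similar arch, for any nonnegative gains, we get

$$\frac{\mu^{2a}-1}2\,y(0)^2=k_1\int_0^Tx^az\,dt+(k_3-k_1k_2)\int_0^Tx^{a+b}\,dt. \tag{12}$$

If (3) is not stable, Lemma 7 supplies such an arch with $\mu\ge1$. Using $\dot z=-k_3x^c$ and integrating by parts,

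$$\int_0^Tx^az\,dt=\frac\varepsilon{k_3}\int_0^X(z_r^2-z_f^2)x^{2\varepsilon-1}\,dx.$$

This is negative, because $z_r>z_f$ and, by Lemma 8, $z_r+z_f<0$. Therefore (12) forces $\rho>1$.

(ii) Here $c>0$. We first exclude $\mu=1$. Let

$$G=\frac{\dot y^2}2+k_3x^cu+\frac{ak_1k_3}{2b}x^{2b}.$$

From $\dot y=\dot u+ak_1x^{a-1}u$ and $\ddot y=-k_3x^c-bk_2x^{b-1}u$, we have

$$\dot G=(ck_3-abk_1k_2)x^{c-1}u^2-bk_2x^{b-1}u\dot u.$$

Over the part of the arch above a level $h$,

$$\int x^{b-1}u\dot u\,dt=h^{b-1}\Delta(h)-(1-b)\int_h^Xx^{b-2}\Delta\,dx.$$

If $\mu=1$, then $\Delta(0)=0$, and (6) gives $\Delta(h)=O(h^a)$. The boundary term is $O(h^c)$ and tends to zero. Also, $G$ has the same value at both ends. Therefore

$$0=(ck_3-abk_1k_2)\int_0^Tx^{c-1}u^2\,dt+b(1-b)k_2\int_0^Xx^{b-2}\Delta\,dx.$$

By Lemma 8, this forces $\rho<\rho^*$.

The positive gains with $\rho\ge\rho^*$ form a connected set. On this set, failure of stability is now equivalent to the existence of an arch with $\mu>1$. This property is relatively closed by Lemma 2 and relatively open by Lemma 6.

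It remains to find one such gain vector. For $k_1=k_2=0$ and $k_3=1$, the function $y^2/2-xz$ is nondecreasing along every solution. The system is therefore not stable. Lemma 7 and (12) give an arch with $\mu>1$. By Lemma 6, it persists for small positive $k_1,k_2$.

(iii) The change $e_i(t)\mapsto\omega^{i-1}e_i(\omega t)$ replaces $k_i$ by $\omega^ik_i$. Hence only $\rho$ and $k_1^2/k_2$ matter.

*Small $k_1^2/k_2$.* Take $k=(\eta,1,\rho\eta)$. At $\eta=0$, an arch of $\ddot x=-x^b$ with $z=0$ is self-similar. For the nearby arches of Lemma 6, the right side of (12), divided by $\eta$, tends to $(\rho-1)\int x^{a+b}dt>0$. Thus $\mu>1$ for small $\eta>0$.

*Large $k_1^2/k_2$.* Take $k=(\eta^{-a},\eta^{1-b}/\rho,\eta^{-c})$, so that $k_1^2/k_2=\rho/\eta^2$. With $x=\eta\xi$,

$$\eta\dot\xi=y-\lceil\xi\rfloor^a,\qquad \dot y=z-\frac\eta\rho\lceil\xi\rfloor^b,\qquad \dot z=-\lceil\xi\rfloor^c. \tag{13}$$

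Suppose there are self-similar arches with $\mu\ge1$ and durations $T_\eta$, along a sequence $\eta\to0$. Both $y(0)$ and $z(0)$ are positive. Dilate so that the larger equals one, and continue the solutions for all $t\ge0$.

The first equation gives $|\xi(t)|^a\le\max_{[0,t]}|y|$. Since $b,c<a$, Gronwall's inequality shows that $y,z$ are uniformly bounded and uniformly Lipschitz on compact intervals. Pass to a locally uniform limit $(\bar y,\bar z)$.

On an interval where $|y-y_*|\le h$ for a constant $y_*$, the variable $\xi$ approaches the set $|\lceil\xi\rfloor^a-y_*|\le2h$ at speed at least $h/\eta$, and cannot leave it. Hence $\lceil\xi\rfloor^a\to\bar y$ locally uniformly for $t>0$. It follows that $\dot{\bar y}=\bar z$, and that $\dot{\bar z}=-\bar y^{c/a}$ while $\bar y>0$. Thus $\bar y$ is positive and strictly concave on some $(0,T_0)$, and changes sign at $T_0$.

By the normalization, $y$, and hence $\xi$, is positive on a fixed interval $(0,t_0]$. Therefore $T_\eta\to T_0$. Since $y(0)\le|y(T_\eta)|\to0$, we get $\bar y(0)=0$. Consequently, $\xi\to\bar\xi=\lceil\bar y\rfloor^{1/a}$ uniformly up to $t=0$.

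Now put

$$E=\frac{z^2}2+\frac{|y|^{1+c/a}}{1+c/a},\qquad J=\frac{\lceil y\rfloor^{c/a}-\xi^c}{y-\xi^a}.$$

From (13) and $\mu\ge1$,

$$0\le\frac{E(T_\eta)-E(0)}\eta=\int_0^{T_\eta}zJ\dot\xi\,dt-\frac1\rho\int_0^{T_\eta}\lceil y\rfloor^{c/a}\xi^b\,dt. \tag{14}$$

For every real $r\ne1$, the quotient $(\lceil r\rfloor^{c/a}-1)/(r-1)$ lies in $[0,2]$. Hence $0\le J\le2\xi^{b-1}$, which is integrable at $\xi=0$. At each level strictly between $0$ and $\max\bar\xi$, we have $J\to(c/a)\xi^{b-1}$ on both branches.

Use $\xi$ as the integration variable on the rise and the fall. By dominated convergence, the first integral in (14) tends to

$$\frac c{ab}\int_0^{T_0}\bar z\,d(\bar\xi^b)=\frac c{ab}\int_0^{T_0}\bar\xi^{b+c}\,dt.$$

The right side of (14) therefore tends to $(1/\rho^*-1/\rho)\int\bar\xi^{b+c}dt<0$. This contradiction and Lemma 7 prove stability. ∎

**Example 1:** For $\varepsilon=0.1$, every positive gain vector with $\rho\le1$ is stable, and every one with $\rho\ge36/35$ is unstable. For Levant's differentiator, every $\rho>1$ occurs for both stable and unstable gains.

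**Remark 1:** For $\varepsilon=1/3$, adding $[-L,L]$ to the last equation of (3) preserves homogeneity. Lemmas 1 and 2 then hold with $L$ as another parameter. Hence positive gains with $k_3\le k_1k_2$ make Levant's differentiator exact for all signals with $|v^{(3)}|\le L_0$, for some $L_0(k)>0$. The gains $\omega^ik_i$ handle the bound $\omega^3L_0$. This is the robustness argument of [14], and it gives no explicit $L_0$.

## 5. Instability analysis with four or more states

**Definition 4:** A nonempty compact set $K\subset\mathbb R^n\setminus\{0\}$ is *expanding* if every solution starting in $K$ enters the open set $\bigcup_{\lambda>2}\delta_\lambda(\operatorname{int}K)$.

**Lemma 9:** Let $K$ be expanding for the gains $k$.

(i) Every solution starting in $K$ is unbounded.

(ii) $K$ is expanding for all nearby gains.

(iii) If $\varepsilon\le1/(n+1)$, the $(n+1)$-state system with gains $(k,0)$ has an expanding set.

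**Proof:** Iteration and dilation give (i). If (ii) failed, Lemma 1 would give a solution for $k$ that starts in $K$ and avoids the open set.

In (iii), the coordinate $e_{n+1}$ is constant. By the same limiting argument, for small $h>0$ and initial states in $K\times[-h,h]$, the first $n$ coordinates enter some $\delta_\lambda(\operatorname{int}K)$ with $\lambda>2$. Since $\alpha_n>0$, we also have $|e_{n+1}|<\lambda^{\alpha_n}h$. Thus $K\times[-h,h]$ is expanding. ∎

**Theorem 2:** Let $n\ge4$ and $0<\varepsilon\le1/n$. Define the gains by the Hurwitz polynomial

$$\chi(s)=(s^2+\eta s+1)^2(s+\eta)^{n-4}.$$

For all sufficiently small $\eta>0$, depending on $n$ and $\varepsilon$, there is a nonempty open set of initial states from which all solutions of (2) are unbounded.

**Proof:** As $\eta\to0$, the gains tend to $(0,2,0,1,0,\dots,0)$. By Lemma 9, it suffices to find an expanding set for $n=4$ and $k=(0,2,0,1)$.

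Select the Chetaev function $V=e_2e_3-e_1e_4$. With $b=\alpha_2$, the identity $1+\alpha_4=2b$ gives

$$\dot V=\bigl(e_3-\lceil e_1\rfloor^b\bigr)^2.$$

Suppose $V$ is constant on an interval. On a subinterval where $x=e_1>0$, we would have

$$e_3=x^b,\qquad \ddot x=-x^b,\qquad \frac{d^2}{dt^2}x^b=-x^{2b-1}.$$

Since $b\ne1$, these equations imply $b\dot x^2=x^{b+1}$. Differentiating gives $2b\ddot x=(b+1)x^b>0$, a contradiction. The case $e_1<0$ is symmetric. Thus $e_1$, and hence $e$, vanishes on the interval.

Take $K=\{V\ge0,\ 1\le\|e\|\le2\}$. A solution starting in $K$ has $V>0$ for $t>0$. If it were bounded, Lemma 1 applied to its time shifts would give a solution on which $V$ is a positive constant. This has just been excluded.

Therefore the solution enters $\{V>0,\ \|e\|>2\}$. Since $V$ is homogeneous, this set is contained in $\bigcup_{\lambda>2}\delta_\lambda(\operatorname{int}K)$. ∎

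## 6. Frequency analysis of high-order differentiator

**Theorem 3:**

(i) For $n=3$ and $0<\varepsilon\le1/3$, the frequency test implies stability. It also rejects some stable gains.

(ii) There is an absolute constant $\varepsilon_0>0$ with the following property. If $n\ge4$ and $0<\varepsilon\le\min\{\varepsilon_0,1/n\}$, then some positive gains pass the frequency test although (2) has unbounded solutions.

**Proof:** Let $\langle\cdot\rangle$ denote the mean for the probability density $(2/\pi)\sin^2t$ on $(0,\pi)$. Then $\Omega(\alpha_i)=\langle(\sin t)^{-i\varepsilon}\rangle$.

(i) The test is $\rho<\Omega(a)\Omega(b)/\Omega(c)$. By Hölder's inequality, this threshold is strictly less than one. Theorem 1(i) gives both claims.

(ii) Let $m$ and $\sigma^2$ be the mean and variance of $\log\sin t$. First take $n=4$ and

$$\eta=2\varepsilon,\qquad d=\sigma^2+\frac3{16},\qquad k=(0,\,2+d\eta^2,\,0,\,1).$$

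*The linearization.* Since $\log\Omega(1-\eta)=-m\eta+\sigma^2\eta^2/2+O(\eta^3)$,

$$\frac{2\sqrt{\Omega(\alpha_4)}}{\Omega(\alpha_2)}=2+\sigma^2\eta^2+O(\eta^3)<k_2$$

for small $\eta$. Therefore

$$\chi_\Omega(s)=(s^2+\omega_1^2)(s^2+\omega_2^2),\qquad \omega_1,\omega_2>0. \tag{15}$$

*The averaged system.* Put $x=e_1$, $w=(e_3-e_1)/\eta$ and $g_\eta(x)=(1-|x|^{-\eta})/\eta$. System (2) becomes exactly

$$\begin{aligned}\ddot x+x&=\eta\bigl(w+2xg_\eta(x)-\eta d\lceil x\rfloor^{1-\eta}\bigr),\\ \ddot w+w&=\eta\bigl(d\lceil x\rfloor^{1-\eta}-xg_\eta(x)^2\bigr).\end{aligned} \tag{16}$$

For $j=1,2$, the functions $xg_\eta(x)^j$, extended by zero at $x=0$, converge locally uniformly to $x\log^j|x|$.

Introduce the complex amplitudes

$$A=(x-\mathrm i\dot x)\exp(-\mathrm it),\qquad B=(w-\mathrm i\dot w)\exp(-\mathrm it),$$

and put $\ell=\log|A|+m$. The first harmonics of $x\log|x|$ and $x\log^2|x|$ have amplitudes $\ell A$ and $(\ell^2+\sigma^2)A$. With a prime now denoting differentiation in the slow time $\varepsilon t$, the averaged system is

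$$\mathrm iA'=B+2\ell A,\qquad \mathrm iB'=\left(\frac3{16}-\ell^2\right)A. \tag{17}$$

Set $R=B/A+\ell=r_1+\mathrm ir_2$. Then

$$r_1'=r_2(1-2r_1),\qquad r_2'=r_1^2-r_2^2-\frac3{16},\qquad \ell'=r_2.$$

The point $R_*=1/2+\mathrm i/4$ is an equilibrium of the first two equations, with both eigenvalues equal to $-1/2$. At this point $\ell'=1/4$, so the amplitude grows.

Choose a closed disk $\mathcal D$ about $R_*$ in its basin of attraction, and let

$$K_0=\{(A,B):1\le|A|\le2,\ R\in\mathcal D\}.$$

There is a slow time $S$ at which every solution of (17) starting in $K_0$ has $|A|>4$ and $R\in\operatorname{int}\mathcal D$.

*Return to the exact system.* We use first-order averaging [15]. In slow time, the amplitudes from (16) are uniformly Lipschitz while bounded, and each uniform limit as $\varepsilon\to0$ solves (17). The solutions of (17) from $K_0$ stay in $A\ne0$, where they are unique. Hence the amplitudes converge to them uniformly on $[0,S]$ and uniformly over $K_0$.

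Let $K$ consist of the states with $(x-\mathrm i\dot x,\,w-\mathrm i\dot w)\in K_0$. The factor $\exp(-\mathrm it)$ changes neither $|A|$ nor $R$. In these coordinates, $\delta_\lambda$ converges as $\varepsilon\to0$ to

$$(A,B)\mapsto\lambda(A,\,B-A\log\lambda),$$

locally uniformly in $(\lambda,A,B)$. This map preserves $R$.

At time $t=S/\varepsilon$, take $\lambda=2|A|/3>2$. For all sufficiently small $\varepsilon$, the preceding limits give $\delta_{1/\lambda}e\in\operatorname{int}K$. Thus there is $\varepsilon_0\in(0,1/4)$ such that (15) holds and $K$ is expanding whenever $\varepsilon\le\varepsilon_0$.

Finally, fix $n\ge4$ and $\varepsilon\le\min\{\varepsilon_0,1/n\}$. Define positive gains by the Hurwitz polynomial

$$\chi_\Omega(s)=(s^2+hs+\omega_1^2)(s^2+hs+\omega_2^2)(s+h)^{n-4}.$$

They tend to $(k,0,\dots,0)$ as $h\downarrow0$. By Lemma 9, they give unbounded solutions for small $h$. ∎

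**Example 2:** For three states and $k=(1,1,1)$, the describing-function linearization is unstable at every amplitude. Nevertheless, Theorem 1 gives finite-time stability for every $0<\varepsilon\le1/3$. In the other direction, Theorem 3(ii) applies to Levant's differentiator for all sufficiently large $n$.

## 7. Conclusion

For the unperturbed error system, the sufficiency of Hurwitz gains proved in [1] extends by exactly one state, at every admissible exponent. For three states, the ratio $k_3/(k_1k_2)$ alone decides stability precisely when it lies outside $(1,\rho^*)$. The frequency test is sufficient for three states, and fails for four or more when $\varepsilon$ is small. We have not determined the exact three-state boundary inside $(1,\rho^*)$, or whether the frequency test fails at every admissible $\varepsilon$ when $n\ge4$.
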